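# On the approximability of working set selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition method for convex quadratic optimization repeatedly selects a working set of at most $q$ of its $m$ variables. Simon (2007) proved that selecting a maximum-rate certifying set is NP-hard already for Support Vector Machines (SVMs). For this case he gave an approximation scheme that achieves a fraction $1-\varepsilon$ of the optimum in $O(q^7m^3/\varepsilon^2)$ steps. We present a deterministic scheme that takes $O(q^2m/\varepsilon)$ steps if $q<1/\varepsilon$ and $O(m)$ steps otherwise. Every fixed accuracy is thus reached in linear time, whatever the size of the working set. The scheme uses the same two sorted lists as Simon's procedure for pairs. Without them, sorting adds $O(m\log m)$ steps, and we prove that this is unavoidable.

We also determine the approximability for problems with $k$ equality constraints. For every fixed $k$ there is a fully polynomial time approximation scheme. For variable $k<q$, the ratio $q/(q-k)$ is achievable in polynomial time, whereas the ratio $(q-\delta k)/(q-k)$ is NP-hard to achieve for every fixed $0<\delta<1$.

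*Keywords:* Support vector machines; Decomposition method; Working set selection; Approximation schemes; Hardness of approximation

## 1. Introduction

Training an SVM means solving a convex quadratic program whose matrix is usually too large to be stored. Decomposition methods therefore optimize a few variables at a time and freeze the rest. A natural policy picks those variables on which the linearized cost can be decreased the most. This decrease is called the *gain* of the working set, and a working set of largest gain is called a *maximum-rate certifying set*.

The selection is repeated in every iteration, so its cost ought to be about linear in the number $m$ of variables. Simon [20] achieved this for working sets of size 2. For variable size $q$, he showed that exact selection is NP-hard, and that selection within any constant factor retains the convergence guarantee of exact selection. His approximation algorithms need time at least quadratic in $m$, and he asked for faster ones. We answer this question.

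### 1.1. Our results

Our main result, Theorem 9 in Section 6, is a fully polynomial time approximation scheme (FPTAS) for SVM-optimization whose running time is linear in $m$. The following table compares our bounds with Corollary 12 and Theorem 13 of [20].

| Task | Simon [20] | This paper |
|---|---|---|
| Fraction $1-\varepsilon$ of the largest gain | $O(q^7m^3/\varepsilon^2)$ | $O(q^2m/\varepsilon)$, and $O(m)$ if $q\ge1/\varepsilon$ |
| Constant performance ratio | ratio 4 in $O(qm^2)$ | every ratio above 1 in $O(m)$ |
| Exact solution, integer weights at most $W$ | $O(q^3m^2W^2)$ | $O(q^2mW)$ |

Like the pair selection in [20, Theorem 14], the scheme uses two sorted lists that are cheap to maintain between iterations. If they are not available, $O(m\log m)$ steps must be added. This term is necessary in the algebraic computation tree model for all fixed $q\ge 2$ and $\varepsilon<1/q$ (Theorem 11).

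The algorithms in [20] are confined to a single equality constraint. For $k$ equality constraints, we prove the following.

- For $q>k$, linear programming yields the performance ratio $q/(q-k)$ (Section 3). This is the approximation threshold: the ratio $(q-\delta k)/(q-k)$ is NP-hard to achieve for every fixed $0<\delta<1$ (Section 4). For instance, the threshold for $q=2k$ is exactly 2.
- For every fixed $k$, there is an FPTAS (Section 5). The degree of its time bound grows with $k$, which is unavoidable unless FPT = W[1] (Section 4).

### 1.2. Related work

Rate certifying pairs are due to Hush and Scovel [11]. List and Simon [16] extended them to general convex quadratic optimization. They find a rate certifying set by linear programming, in linear time for fixed $k$. Their aim is a convergence rate rather than a set of nearly maximum gain. Section 3 is a simple extension of their method. Other selection rules, such as those in [9,19], optimize different criteria. We know of no earlier improvement of the approximation scheme in [20].

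Approximation schemes for "Cardinality Constrained Knapsack" are well studied [7,15]. However, the reduction to that problem in [20] loses a factor 2 and makes on the order of $qm$ calls, so no knapsack algorithm yields our bounds through it. Bai and Cardonha [3] give an FPTAS, cubic in the number of items, for a continuous knapsack problem with a cardinality constraint. There the capacity is given in advance, whereas in our problem the selected items must balance each other exactly.

Several of our tools are borrowed:

- rounding separately within each order of magnitude (Lawler [14]);
- sliding-window maxima in knapsack-type dynamic programs (see [12]);
- enumerating the fractional part of a sparse solution (as in [3,6]);
- bases of maximum volume, also known as barycentric spanners [2];
- rank-preserving projections (Gabizon and Raz [10]; see also [17]).

## 2. Preliminaries

Let $f$ be a convex quadratic function and let $A\in\mathbb R^{k\times m}$, $k\ge1$, have columns $A_1,\dots,A_m$. We consider the problem

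$$\min_x f(x)\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le r .$$

As in [20], *SVM-optimization* is the case $k=1$, $A=\bar1^\top$, where $\bar 1$ is the all-ones vector. Fix a feasible solution $x$, and put

$$a_i=(\nabla f(x))_i,\qquad w_i=x_i-l_i,\qquad w_i'=r_i-x_i .$$

We call $w_i,w'_i$ the *weights*, and we write $s^+=\max\{s,0\}$. The gain of $I\subseteq\{1,\dots,m\}$ is

$$G_I=\inf_{h\in\mathbb R^k}\sum_{i\in I}\Big(w_i(a_i-A_i^\top h)^+ + w_i'(A_i^\top h-a_i)^+\Big).$$

By linear programming duality (cf. [20, Remark 16]),

$$G_I=\max\{a^\top d\mid Ad=0,\ -w'\le d\le w,\ d_i=0\text{ for }i\notin I\}.\tag{1}$$

In particular, $G_I$ is non-negative and monotone in $I$. A *working set* is a set $I$ with $|I|\le q$, and $G_*$ denotes the largest gain of a working set. An algorithm has *performance ratio* $c$ if it always returns a working set with $G_I\ge G_*/c$.

A "step" is an arithmetic operation, a comparison or a memory access. Statements about polynomial time refer to rational inputs in binary.

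It is convenient to treat the two directions of a variable separately. Each $i$ with $w_i>0$ yields an *item* of *size* $w_iA_i$ and *profit* $w_ia_i$. Each $i$ with $w_i'>0$ yields an item of size $-w_i'A_i$ and profit $-w_i'a_i$. Number the items $1,\dots,n$, where $n\le2m$, and denote their sizes by $v_j\in\mathbb R^k$ and their profits by $p_j\in\mathbb R$. For $z\in[0,1]^n$, let

$$v(z)=\sum_j z_jv_j,\qquad p(z)=\sum_j z_jp_j .$$

We call $z$ *balanced* if $v(z)=0$, and *sparse* if it has at most $q$ non-zero components. A component is *fractional* if it lies strictly between 0 and 1. Finally, $I(z)$ is the set of variables from which the items in the support of $z$ stem.

**Lemma 1.** *If $z$ is sparse and balanced, then $I(z)$ is a working set and $G_{I(z)}\ge p(z)$. Moreover, there is a sparse balanced $z$ with $p(z)=G_*$ and at most $k$ fractional components.*

**Proof.** Let $z_{i+}$ and $z_{i-}$ be the components belonging to variable $i$, with value zero for a missing item. Then $d_i=w_iz_{i+}-w_i'z_{i-}$ is feasible in (1) for $I=I(z)$, and $a^\top d=p(z)$.

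Conversely, an optimal $d$ for an optimal working set can be written in this form with at most one item per variable. Among the balanced vectors supported on these items, choose a vertex of largest profit. It has at most $k$ fractional components, because there are only $k$ equations. □

Every list of items arises from some instance. Take $A_j=v_j$, $a_j=p_j$ and $(w_j,w_j')=(1,0)$, together with $x=0$, $b=0$ and $f(x)=\frac12\|x\|^2+a^\top x$. In SVM-optimization the sizes are non-zero reals, and again every such list arises: take $a_j=p_j/v_j$ and $(w_j,w_j')=(v_j^+,(-v_j)^+)$.

## 3. Working set selection and linear programming

We relax sparsity to a linear constraint and define

$$L(s)=\max\Big\{p(z)\ \Big|\ z\in[0,1]^n,\ v(z)=0,\ \sum_jz_j\le s\Big\}.\tag{2}$$

The following known result rests on Megiddo's multidimensional search.

**Lemma 2** ([21]; see also [18]). *A linear program with $n$ box-constrained variables and a fixed number of further constraints can be solved, together with its dual, in $O(n)$ steps.*

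**Theorem 3.** *Let $q>k$. A working set $I$ with*

$$G_I\ \ge\ \frac{q-k}{q}\,L(q)\ \ge\ \frac{q-k}{q}\,G_*$$

*can be found in polynomial time, and in $O(m)$ steps if $k$ is fixed.*

**Proof.** Lemma 1 gives $G_*\le L(q)$. Scaling a solution of (2) gives $L(q-k)\ge\frac{q-k}{q}L(q)$.

Let $z$ be optimal for $s=q-k$ and have at most $k+1$ fractional components. If it has none, then its support has at most $q-k$ elements. Otherwise, at most $q-k-1$ components equal 1. In both cases $z$ is sparse, and we return $I(z)$.

A basic optimal solution is of the required kind and can be found in polynomial time. For fixed $k$, start from the solution provided by Lemma 2. As long as there are $k+2$ fractional components, choose a non-zero direction supported on them that changes neither $v(z)$ nor $\sum_j z_j$. By optimality, it does not change $p(z)$ either. Move along it until one of these components reaches 0 or 1. There are at most $n$ moves, each of constant cost. □

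## 4. Hardness of approximate working set selection

Theorem 3 sacrifices $k$ of the $q$ places in the working set. We show that it is NP-hard to save any constant fraction of them. For this purpose, the number of equations in a covering problem has to be reduced to the order of the size of a cover. We use a projection from [10], whose analysis is included in Appendix A.

**Lemma 4.** *Let $\theta=(kU)^k+1$, and let $\Pi$ be the $k\times U$ matrix with entries $\Pi_{i,e}=\theta^{ie}$. Then $\Pi$ maps every linearly independent family of at most $k$ vectors from $\{0,1\}^U$ to a linearly independent family.*

**Lemma 5.** *Given $\chi_1,\dots,\chi_N\in\{0,1\}^U$ and positive integers $K<k<q$, one can construct, in time polynomial in $N$, $U$ and $q$, an instance with $k$ equality constraints and the following properties.*

1. *If $\bar1$ is the sum of $K$ of the vectors $\chi_i$, then $G_*\ge q-K$.*
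2. *If $\bar1$ is not a linear combination of fewer than $k$ of the vectors $\chi_i$, then $G_*\le q-k$.*

**Proof.** Create $q$ *paying* items, each of size $\Pi\bar1$ and profit 1. For each $i$, create a *covering* item of size $-q\Pi\chi_i$ and profit 0. All these numbers have polynomial length.

In the first case, assign the value 1 to $q-K$ paying items and the value $(q-K)/q$ to the $K$ covering items in question. The resulting vector is sparse and balanced, and its profit is $q-K$.

In the second case, let $z$ be sparse and balanced with $p(z)>0$, and let $J$ be the set of covering items in its support. Then $\Pi\bar1$ lies in the span of $\{\Pi\chi_i\mid i\in J\}$. Suppose that $|J|<k$. Take a maximal independent subfamily of $(\chi_i)_{i\in J}$ and add $\bar1$. By assumption, this is an independent family of at most $k$ vectors. Its image is dependent, contrary to Lemma 4. Hence $|J|\ge k$, and $p(z)\le q-k$. □

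We need the following hardness result of Bellare, Goldwasser, Lund and Russell [4], in the form stated in [1].

**Lemma 6** ([1,4]). *For every constant $c>1$, it is NP-hard to distinguish, given a set system and an integer $K$, between the case that $K$ of the sets partition the ground set and the case that every cover needs at least $cK$ sets.*

Recall also that "Perfect Code" asks whether a graph has $K$ vertices whose closed neighborhoods partition the vertex set. This problem is W[1]-hard for the parameter $K$ [8].

**Theorem 7.**

1. *Let $0<\delta<1$, and let $q(k)>k$ be a polynomially bounded integer function that is computable in time polynomial in $k$. Unless P = NP, no polynomial time algorithm has performance ratio $(q-\delta k)/(q-k)$ on the instances with $q=q(k)$.*
2. *Unless FPT = W[1], no algorithm of performance ratio less than 2 runs in time $\varphi(k)$ times a fixed polynomial in the input length, for any computable function $\varphi$. This holds even for $q=k+1$.*

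**Proof.** (1) Choose an integer $c>1/\delta$. Apply Lemma 5, with $k=cK$ and $q=q(k)$, to the incidence vectors of an instance from Lemma 6.

Suppose that every cover needs at least $k$ sets. The sets occurring in a linear representation of $\bar1$ form a cover, so $G_*\le q-k$. Suppose instead that $K$ sets form a partition. Since $K<\delta k$, the algorithm returns a working set of gain at least

$$(q-K)\,\frac{q-k}{q-\delta k}>q-k .$$

The gain of the returned set can be computed by (1), and this distinguishes the two cases.

(2) Given an instance of "Perfect Code", add $K$ new elements, called colors, to the vertex set. Form one set for every union of a closed neighborhood with a single color. A perfect code of size $K$ yields $K$ incidence vectors with sum $\bar1$. Conversely, a linear representation of $\bar1$ by at most $K$ incidence vectors must use exactly one set of each color, with coefficient 1. It therefore yields a perfect code of size $K$.

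Now apply Lemma 5 with $k=K+1$ and $q=K+2$. We obtain $G_*\ge2$ if the code exists, and $G_*\le1$ otherwise. □

## 5. Approximate working set selection with a fixed number of constraints

"Knapsack" with two constraints has no FPTAS unless P = NP [13]. Our problem behaves differently for two reasons. Rounding errors can be absorbed by a well-chosen basis inside the solution, so that no further place in the working set is needed. And since the equations are homogeneous, a small violation of the box constraints can be removed by scaling.

**Theorem 8.** *For every $q$ and every $0<\varepsilon<1$, a working set of gain at least $(1-\varepsilon)G_*$ can be found in time $m^{2k}(2k/\varepsilon)^{O(k)}$ times a fixed polynomial in the input length. In particular, there is an FPTAS for every fixed $k$.*

**Proof.** If $q\ge k/\varepsilon$, apply Theorem 3. Otherwise, let $M=\lceil q/\varepsilon\rceil$. Run through all pairs $(B,F)$ of disjoint sets of items such that $|B|,|F|\le k$, $|B|+|F|\le q$, and $(v_\beta)_{\beta\in B}$ is linearly independent. For each pair, proceed as follows.

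1. Call an item $j\notin B\cup F$ *admissible* if $v_j=\sum_{\beta\in B}\lambda_{j\beta}v_\beta$ with all $|\lambda_{j\beta}|\le1$. Define its *signature* and its *reduced profit* by
$$\tau_j=\big(\lfloor M\lambda_{j\beta}\rfloor\big)_{\beta\in B},\qquad \hat p_j=p_j-\sum_{\beta\in B}\lambda_{j\beta}p_\beta .$$
2. For each $y\in\{-qM,\dots,qM\}^B$, consider the sets of at most $q-|B|-|F|$ admissible items whose signatures sum to $y$. If there are any, find such a set $S_y$ of largest total reduced profit. This is done by the usual dynamic program, whose table is indexed by the number of items inspected, the number of items chosen, and the sum of the signatures.
3. For each $S_y$, use (1) to compute the gain of the working set underlying $B\cup F\cup S_y$.

Return the best working set encountered. There are at most $(n+1)^{2k}$ pairs, each table has $O(nq(2qM+1)^k)$ entries, and $qM=O(k^2/\varepsilon^3)$. The time bound follows.

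To bound the gain, let $z^*$ be the optimal vector from Lemma 1. Let $F$ be the set of its fractional components, and let $S=\{j\mid z_j^*=1\}$. Choose $B\subseteq S$ such that $(v_\beta)_{\beta\in B}$ is a basis of the span of $\{v_j\mid j\in S\}$ and has the largest volume among all such bases. By Cramer's rule, all items in $S_0=S\setminus B$ are admissible for $(B,F)$. Put $y=\sum_{j\in S_0}\tau_j$. Then $S_y$ exists, and we define

$$\eta_\beta=\sum_{j\in S_y}\lambda_{j\beta}-\sum_{j\in S_0}\lambda_{j\beta}.$$

Both sums lie between $y_\beta/M$ and $(y_\beta+q)/M$. Thus $|\eta_\beta|\le\varepsilon$.

Let $z$ be equal to 1 on $S_y$, to $1-\eta_\beta$ at each $\beta\in B$, to $z^*$ on $F$, and to 0 elsewhere. Then

$$v(z)-v(z^*)=\sum_{j\in S_y}v_j-\sum_{j\in S_0}v_j-\sum_{\beta\in B}\eta_\beta v_\beta=0$$

and

$$p(z)-p(z^*)=\sum_{j\in S_y}\hat p_j-\sum_{j\in S_0}\hat p_j\ge0 .$$

The components of $z$ lie in $[0,1+\varepsilon]$. Hence $z/(1+\varepsilon)$ is a sparse balanced vector, supported on $B\cup F\cup S_y$, of profit at least $G_*/(1+\varepsilon)\ge(1-\varepsilon)G_*$. Lemma 1 completes the proof. □

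## 6. Linear time construction of an almost optimal working set

This section deals with SVM-optimization. As in [20], $\mathrm{DS}(x)$ consists of two lists of the variables, one sorted by $w_i$ and the other by $w_i'$. An iteration of the decomposition method changes at most $q$ variables, so $\mathrm{DS}(x)$ can be updated in $O(m+q\log q)$ steps. Here is our main result.

**Theorem 9.** *Given $x$, $\nabla f(x)$, $\mathrm{DS}(x)$, $q$ and $0<\varepsilon<1$, a working set of gain at least $(1-\varepsilon)G_*$ can be found deterministically in $O(q^2m/\varepsilon)$ steps. If $q\ge1/\varepsilon$, then $O(m)$ steps suffice and $\mathrm{DS}(x)$ is not needed. In particular, $O(m/\varepsilon^3)$ steps suffice for every $q$.*

**Proof.** For $q\ge1/\varepsilon$, apply Theorem 3. For $q=1$, we have $G_*=0$. So let $q\ge2$.

The scheme in [20] enumerates a threshold $h$ and a scaling factor, and each enumeration costs a factor $m$. We avoid the first by shifting the profits once, in such a way that *every* almost balanced sparse vector can be balanced cheaply. We avoid the second by a single sweep through the items, during which the grid of the dynamic program becomes coarser.

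*Shifting the profits.* The dual of (2) for $s=q$ reads

$$L(q)=\min_{t\in\mathbb R,\ \mu\ge0}\Big(q\mu+\sum_j(p_j-tv_j-\mu)^+\Big).$$

Compute a minimizer $(t,\mu)$ by Lemma 2, and put $\Lambda=L(q)$. Theorem 3 shows that

$$G_*\le\Lambda\le2G_* .\tag{3}$$

If $\Lambda=0$, any working set is optimal. We therefore assume that $G_*>0$.

From now on, $p_j$ stands for $p_j-tv_j$. This does not affect the profit of any balanced vector, so Lemma 1 remains valid. Since $p_j^+\le\mu+(p_j-\mu)^+$, the new profits satisfy

$$\sum_{j\in J}p_j^+\le\Lambda\qquad\text{whenever }|J|\le q.\tag{4}$$

**Claim 1.** *Let $\hat v_1,\dots,\hat v_n$ be arbitrary reals, let $\rho\ge0$, and let $z$ be sparse with $|\sum_jz_j\hat v_j|\le\rho\sum_jz_j|\hat v_j|$. Then there is a vector $z'$ with $0\le z'\le z$, $\sum_jz_j'\hat v_j=0$ and $p(z')\ge p(z)-2\rho\Lambda$.*

**Proof of Claim 1.** Let $H_+$ and $H_-$ be the sums of $z_j|\hat v_j|$ over the items with $\hat v_j>0$ and $\hat v_j<0$, respectively. If they are equal, take $z'=z$. Otherwise, assume by symmetry that $H_+>H_-$, and put $\gamma=(H_+-H_-)/H_+$. Then $0<\gamma\le\min\{1,2\rho\}$. Multiply all components with $\hat v_j>0$ by $1-\gamma$. This establishes the equation, and by (4) the profit decreases by at most $\gamma\Lambda$. This proves Claim 1.

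*Rounding the sizes.* Merge the two lists of $\mathrm{DS}(x)$, so that $0<|v_1|\le\dots\le|v_n|$. Cut this sequence into *classes* from left to right. A class that starts with an item of absolute size $V$ comprises this item and all subsequent items of absolute size less than $2V$. For an item $j$ of this class, define

$$u_j=\frac VM,\qquad K_j=\Big\lfloor\frac{|v_j|}{u_j}\Big\rfloor,\qquad \tilde v_j=\sigma_jK_ju_j ,$$

where $M=\lceil26/\varepsilon\rceil$ and $\sigma_j$ is the sign of $v_j$. We call $u_j$ the *unit* of the class, and we write $\tilde v(z)=\sum_j z_j\tilde v_j$. Then $M\le K_j<2M$ and

$$|v_j-\tilde v_j|<u_j\le\frac{|\tilde v_j|}{M}\le\frac{|v_j|}{M}.\tag{5}$$

The sequence $|\tilde v_j|$ is non-decreasing, and the unit at least doubles from each class to the next.

A *$j$-vector* is a sparse vector $z$ such that $z_i=0$ for $i>j$, and $z_i=\kappa_i/K_i$ with an integer $\kappa_i$ for $i\le j$. Its *counter* is the integer $y_j$ defined by

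$$y_0=0,\qquad y_i=\mathrm{tr}_i(y_{i-1})+\sigma_i\kappa_i\quad(1\le i\le j).$$

Here $\mathrm{tr}_i(y)$ is $yu_{i-1}/u_i$ rounded towards zero, and $u_0=u_1$.

Note that $z_i\tilde v_i=\sigma_i\kappa_iu_i$. Thus $y_iu_i$ differs from $y_{i-1}u_{i-1}+z_i\tilde v_i$ only if $i$ starts a class, and then by less than $u_i$. These errors are dominated by a geometric series. Moreover, $|\mathrm{tr}_i(y)|\le|y|$. Hence the counter $y$ of any $j$-vector $z$ satisfies

$$|yu_j-\tilde v(z)|<2u_j\qquad\text{and}\qquad|y|\le R:=2Mq.\tag{6}$$

*Candidates.* The error in (6) is harmless if item $j$ is used in full. However, a good solution may also contain a tiny fraction of a much larger item. The next definition takes care of this.

Let $z^0$ be a $j$-vector with $z_j^0=1$ and counter $y$. A sparse vector $z$ is a *candidate* if it arises from some such $j$ and $z^0$ in one of the following two ways.

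(a) We have $|y|\le2$ and $z=z^0$.

(b) There are an item $g>j$ and an integer $\kappa\ge1$ with $\kappa u_j\le|\tilde v_g|$ and $|y+\sigma_g\kappa|\le2$, and $z$ results from $z^0$ by setting component $g$ to $\kappa u_j/|\tilde v_g|$.

The algorithm computes a candidate $z$ of largest profit and returns $I(z)$.

**Claim 2.** *Every candidate $z$ satisfies $G_{I(z)}\ge p(z)-10\Lambda/M$.*

**Proof of Claim 2.** In case (b), we have $\tilde v(z)=\tilde v(z^0)+\sigma_g\kappa u_j$. In both cases, (6) and (5) therefore give $|\tilde v(z)|<4u_j\le4|v_j|/M$. Using (5) again, together with $z_j=1$, we get

$$|v(z)|\le|\tilde v(z)|+\frac1M\sum_iz_i|v_i|\le\frac5M\sum_iz_i|v_i| .$$

Apply Claim 1 with $\hat v_i=v_i$. The assertion follows from Lemma 1 and the monotonicity of the gain. This proves Claim 2.

**Claim 3.** *There is a candidate of profit at least $G_*-3\Lambda/M$.*

**Proof of Claim 3.** Let $z^*$ be sparse and balanced with $p(z^*)=G_*$. By (5),

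$$|\tilde v(z^*)|=|\tilde v(z^*)-v(z^*)|\le\frac1M\sum_iz_i^*|\tilde v_i| .$$

Claim 1, with $\hat v_i=\tilde v_i$, yields a sparse vector $\tilde z$ such that $\tilde v(\tilde z)=0$ and $p(\tilde z)\ge G_*-2\Lambda/M$. This profit is positive by (3). Passing to an optimal vertex as in Lemma 1, we may assume that $\tilde z$ has at most one fractional component.

Since $\tilde z\ne0$ and all $\tilde v_i$ are non-zero, $\tilde z$ has at least two non-zero components. So some component equals 1. Let $j$ be the last one. If no component is fractional, then $\tilde z$ is a $j$-vector, and by (6) it is a candidate of type (a).

Otherwise, let $g$ be the fractional component, and put

$$u=\min\{u_g,u_j\},\qquad\kappa=\big\lfloor\tilde z_g|\tilde v_g|/u\big\rfloor .$$

Let $z$ result from $\tilde z$ by lowering component $g$ to $\kappa u/|\tilde v_g|$. The component decreases by less than $u_g/|\tilde v_g|\le1/M$. By (4), the profit decreases by at most $\Lambda/M$. Furthermore, $|\tilde v(z)|<u\le u_j$.

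If $g<j$ or $\kappa=0$, then $z$ is a $j$-vector. Its counter is an integer of absolute value less than 3 by (6), so $z$ is a candidate of type (a).

In the remaining case, $g>j$, $u=u_j$ and $\kappa\ge1$. Setting component $g$ to zero gives a $j$-vector $z^0$, whose counter $y$ satisfies

$$|y+\sigma_g\kappa|\,u_j\le|yu_j-\tilde v(z^0)|+|\tilde v(z)|<3u_j .$$

So $z$ is a candidate of type (b). This proves Claim 3.

**Claim 4.** *A candidate of largest profit can be found in $O(nqR)$ steps.*

**Proof of Claim 4.** For $0\le c\le q$ and $|y|\le R$, let $T_j[c,y]$ be the largest profit of a $j$-vector with exactly $c$ non-zero components and counter $y$. Empty maxima and entries out of range are $-\infty$. The only finite entry of $T_0$ is $T_0[0,0]=0$. With

$$T_j'[c,y]=\max\{T_{j-1}[c,y']\mid\mathrm{tr}_j(y')=y\},$$

we have

$$T_j[c,y]=\max\Big\{T_j'[c,y],\ \max_{1\le\kappa\le K_j}\Big(T_j'[c-1,y-\sigma_j\kappa]+\frac{\kappa p_j}{K_j}\Big)\Big\}.\tag{7}$$

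The table $T_j'$ is obtained in one pass through $T_{j-1}$. With $\pi_j=\sigma_jp_j/K_j$, the inner maximum in (7) equals

$$\pi_jy+\max_{y'}\big(T_j'[c-1,y']-\pi_jy'\big),$$

where $y'$ ranges over a window of $K_j$ consecutive integers that slides with $y$. For fixed $c$, all window maxima are found in $O(R)$ steps. It suffices to keep, in a double-ended queue, those entries of the window that exceed all later ones; each entry is inserted once and removed at most once. Hence all tables are computed in $O(nqR)$ steps.

The largest profit of a $j$-vector with $z_j=1$, with $c$ non-zero components and with counter $y$ is

$$T_j'[c-1,\,y-\sigma_jK_j]+p_j.\tag{8}$$

Maximizing (8) over $j$, $c$ and $|y|\le2$ gives the best candidate of type (a).

For type (b), run through all $j$, all $c\le q-1$, all $y$, and the at most five pairs of a sign $\sigma$ and an integer $\kappa\ge1$ with $|y+\sigma\kappa|\le2$. To (8) we must add

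$$\kappa u_j\cdot\max\Big\{\frac{p_g}{|\tilde v_g|}\ \Big|\ \sigma_g=\sigma,\ g>j,\ |\tilde v_g|\ge\kappa u_j\Big\}.$$

The last two conditions describe a suffix of the list of items. The suffix maxima for both signs are precomputed in $O(n)$ steps, so we only need to know where each suffix begins.

Consider a class with unit $u=V/M$. One scan, starting at the first item of the class, finds for all $\kappa\le R+2$ the first position from there on with $|\tilde v_g|\ge\kappa u$. Since $(R+2)u\le3qV$, the scan passes only items of this class and of the next $O(\log q)$ classes. All scans together thus take $O(nR+n\log q)$ steps. Afterwards, each of the above maxima is available in constant time.

The best candidate itself is recovered by tracing back through the tables. This proves Claim 4.

By Claims 2 and 3 and by (3), the returned working set has gain at least

$$G_*-\frac{13\Lambda}{M}\ge\Big(1-\frac{26}{M}\Big)G_*\ge(1-\varepsilon)G_* .$$

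The number of steps is $O(nqR)=O(q^2m/\varepsilon)$. No floor operation is needed, since $K_j$ and all values of $\mathrm{tr}_j$ can be found by counting in $O(R)$ steps per item. □

The same tables give an exact algorithm, and a better bound when the weights span few orders of magnitude.

**Corollary 10.**

1. *If all weights are integers of value at most $W$, an optimal working set can be found in $O(q^2mW)$ steps.*
2. *If the positive weights differ by a factor of at most $\Gamma\ge2$, the task of Theorem 9 can be solved in $O(m+q^3\varepsilon^{-2}\log\Gamma)$ steps.*

**Proof.** (1) The optimal vector from Lemma 1 is balanced and has at most one fractional component. Hence all products $z_j|v_j|$ are integers. Evaluate (7) with $u_j=1$, $K_j=|v_j|$ and $R=qW$. No rounding occurs, and $G_*=\max_cT_n[c,0]$.

(2) There are $O(\log\Gamma)$ classes, and hence $O(M\log\Gamma)$ possible rounded sizes. All $\tilde v_j$ are found by merging these values with the sorted list of items. For each rounded size, keep only the $q$ most profitable items, using linear time selection.

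In a sparse vector, a discarded item can be replaced by an unused retained item of the same rounded size, without loss of profit. Applying this to $\tilde z$ before passing to a vertex shows that Claim 3 remains true. The other claims are not affected, and Claim 4 now applies with $n=O(qM\log\Gamma)$. □

Next we show that $\varepsilon=1/q$ is exactly the point below which linear time becomes impossible for unsorted input. We use Ben-Or's theorem [5]: an algebraic computation tree that decides a subset of $\mathbb R^N$ with $C$ connected components has depth $\Omega(\log C)-O(N)$.

**Theorem 11.** *Fix $q\ge2$ and $0<\varepsilon<1/q$. For unsorted input, the complexity of finding a working set of gain at least $(1-\varepsilon)G_*$ is $\Theta(m\log m)$ in the algebraic computation tree model.*

**Proof.** The upper bound follows by sorting and Theorem 9. For the lower bound, choose a constant $D>q$ with

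$$q-1+\frac{q^2}{D}<(1-\varepsilon)q .$$

Let $N=\lfloor m/q\rfloor$. With $\alpha\in\mathbb R_{>0}^N$ we associate the following items, all of profit 1. For each $i\le N$, there are $q-1$ items of size $\alpha_i$ and one item of size $-(q-1)D^{2i}$. Any remaining variables get zero weights. If $\alpha_i=D^{2j}$ for some $i,j\le N$, then $G_*=q$.

Now let $\pi$ be a permutation of $\{1,\dots,N\}$, and let $\alpha^\pi_i=D^{2\pi(i)-1}$. In the instance for $\alpha^\pi$, the absolute sizes of two items of opposite signs differ by a factor of at least $D/q$. Let $z\ne0$ be sparse and balanced, and let $g$ be an item of largest absolute size in its support. Every item of the opposite sign in the support has absolute size at most $q|v_g|/D$. Balance then forces $z_g\le q^2/D$. Hence $G_*\le q-1+q^2/D<(1-\varepsilon)q$.

Given a tree for the selection problem, build a new tree with input $\alpha$. It rejects unless $\alpha>0$. Otherwise, it computes the instance, obtains a working set $I$, and accepts if and only if $G_I<(1-\varepsilon)q$. Since $|I|\le q$, the gain is computed in constant time, and the depth grows by only $O(N)$.

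The accepted set contains all points $\alpha^\pi$ and avoids the hyperplanes $\alpha_i=D^{2j}$. Any two of these points are separated by such a hyperplane. So the accepted set has at least $N!$ components, and the depth is $\Omega(N\log N)$. □

**Remark 12.** A variant of the reduction in [20] ties the dependence on $\varepsilon$ to "Subset Sum". Given positive integers $s_1,\dots,s_N\le T$, take items of sizes $s_1,\dots,s_N,-T$, all of profit 1. If $q-1$ of the numbers sum to $T$, then $G_*=q$.

Otherwise, $G_*\le q-1/T$. This is clear for vectors with fewer than $q$ non-zero components. A balanced $z$ whose support $J$ has $q$ elements satisfies

$$1\le\Big|\sum_{j\in J}v_j\Big|=\Big|\sum_{j\in J}(1-z_j)v_j\Big|\le T\,(q-p(z)).$$

Trying all $q\le N+1$ with $\varepsilon=1/(2qT)$, we see that a scheme with time bound $m^{O(1)}\varepsilon^{-\gamma}$ would solve "Subset Sum" in $N^{O(1)}T^\gamma$ steps. For $\gamma<1$, this would be sublinear in the target.

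## 7. Future research

We do not know whether the factor $q^2$ in Theorem 9 can be removed. For fixed $k\ge2$, the best exponent of $m$ in an FPTAS remains open: Theorem 8 gives $2k+O(1)$, and Theorem 7 only shows that it cannot stay bounded unless FPT = W[1]. Finally, our results concern the cost of a single selection. Whether almost optimal working sets reduce the total training time in practice is a question for experiments.

## Appendix A. Proof of Lemma 4

Let $X\in\{0,1\}^{U\times s}$ have rank $s\le k$. For an indeterminate $\xi$, let $\Pi_s(\xi)$ be the $s\times U$ matrix with entries $\xi^{ie}$, and put $P(\xi)=\det(\Pi_s(\xi)X)$. Since $\Pi_s(\theta)$ consists of the first $s$ rows of $\Pi$, it suffices to show that $P(\theta)\ne0$.

We first show that $P$ is not the zero polynomial. Invertible column operations on $X$ multiply $P$ by a non-zero constant. For this step we may therefore assume that the last non-zero entries of the columns lie in rows $e_1<\dots<e_s$. Then entry $(i,j)$ of $\Pi_s(\xi)X$ has degree exactly $ie_j$. By the strict rearrangement inequality, the identity is the only permutation whose term in the expansion of the determinant attains the largest degree, $\sum_iie_i$. Hence $P\ne0$.

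For the original matrix $X$, each entry of $\Pi_s(\xi)X$ is a sum of at most $U$ powers of $\xi$. So $P$ has integer coefficients whose absolute values sum to at most $s!\,U^s\le(kU)^k<\theta$. At $\xi=\theta$, the leading term therefore exceeds all other terms together in absolute value. □
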